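\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\brac}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}

\title{A Sharp Threshold for the Compactness of Linked Orderings on Multiset Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiset variable can be represented by its bounds in an ordering such as length-lex, and several orderings can be linked by keeping bounds in each. We ask how compact such a representation can be when the orderings are arbitrary. For a fixed number $k$ of orderings and a universe with $n$ distinct elements, there is a sharp threshold. On subset-bounds domains with at most $k-1$ undecided elements, $k$ suitable orderings exclude all but an exponentially small fraction of the multisets. With $k$ undecided elements, every choice of $k$ orderings has a domain whose bounds admit at least a $(k/(30n))^{2k}$ fraction of all multisets. When all elements have the same constant multiplicity and $k\le d\le c\sqrt{nk}/\log(4k)$, the best worst-case fraction for $d$ undecided elements is $(d/\sqrt{nk})^{\Theta(k)}$. This order of magnitude is achieved by splitting the elements into $k$ blocks and using length-lex on each. Up to the constant in the exponent, this extends Harper's bandwidth theorem from one ordering to many. The lower bounds are topological.
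\end{abstract}

\section{Introduction}

A set or multiset variable has exponentially many possible values, so a constraint solver usually stores only bounds on its domain. Every unwanted value between the bounds can serve as a false support during propagation. A basic question is therefore which bounds let in the fewest unwanted values.

Gervet (1997) used bounds under inclusion. Sadler and Gervet (2004) added lexicographic bounds, and Gervet and Van Hentenryck (2006) proposed to rely on a single total ordering, length-lex. Law, Lee, Woo, and Walsh (2011) introduced eight orderings for multisets, together with the notion of \emph{compactness} for comparing them. No ordering won on both of their benchmarks, and they asked whether two of their representations could be linked. Their comparison and their question lead to a more general problem. If we may link $k$ orderings and design them freely, how compact can the result be?

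For one ordering on sets, the simplest case is classical. Minimizing the largest interval spanned by two sets that differ in one element is the bandwidth problem for the hypercube. Harper (1966) showed that an ordering of length-lex type is optimal, and that its largest such interval contains a $\Theta(1/\sqrt n)$ fraction of all sets. We know of no published analogue for several orderings. The difficulty is that intervals can be long in every ordering and still have almost nothing in common.

We answer the question for domains given by subset bounds with at most $d$ undecided elements out of $n$. These are the domains left when the occurrences of the other elements have been decided. Our main result is a threshold at exactly $d=k$, valid in every universe. If $d<k$, suitable orderings admit at most a $2^{-\lfloor n/k\rfloor}$ fraction of all multisets. If $d=k$, any $k$ orderings admit at least a $(k/(30n))^{2k}$ fraction on some domain, and even on average. Nothing is assumed about the orderings, not even that they are efficiently computable. As a consequence, the bounds may record only $O(k\log n)$ of the $n-k$ decided elements.

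We prove two further results for universes in which all elements have the same multiplicity. First, exact reasoning about cardinality and variety does not remove the obstacle: a similar bound, with $3k$ undecided elements, holds among the relabellings of any one multiset of variety at least $k$. Second, for constant multiplicity and $k\le d\le c\sqrt{nk}/\log(4k)$, the optimal fraction is $(d/\sqrt{nk})^{\Theta(k)}$. A block version of length-lex, which is easy to propagate, is optimal in this range up to the constant in the exponent.

The threshold comes from applying the van Kampen--Flores theorem to a random complex of multisets. Several earlier ideas are related. Ossona de Mendez (2002) connected the number of orderings that represent a simplicial complex exactly with its embeddings in Euclidean space. Averaging over random fillings of a simplex appears in Gromov's (2010) work on overlap. Karasev (2013) and Matdinov (2013) used topology to find large monochromatic components in coloured grids. For larger $d$, we combine Gromov's (2003) waist inequality with a version of Marton's (1986) coupling argument.

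\section{Background}

\subsection{Multiset Variables}

A \emph{universe} has elements $1,\dots,n$ with multiplicities $u_1,\dots,u_n\ge1$. It is \emph{$q$-uniform} if every $u_i$ equals $q$; the case $q=1$ gives set variables. Following Walsh (2003), we identify a multiset $x$ with its occurrence vector. The possible values of a variable then form the set
\[
\Omega=\prod_{i=1}^n\{0,\dots,u_i\}.
\]
The \emph{cardinality} of $x$ is $\sum_i x_i$, and its \emph{variety} is the number of nonzero $x_i$. A \emph{domain} is a nonempty subset of $\Omega$. The \emph{density} of $A\subseteq\Omega$ is $|A|/|\Omega|$.

\begin{definition}
A \emph{box} is a domain $\{x : a_i\le x_i\le b_i \text{ for all } i\}$ with $a,b\in\Omega$. Element $i$ is \emph{undecided} if $a_i<b_i$. A \emph{$d$-box} is a box with at most $d$ undecided elements.
\end{definition}

Boxes are exactly the domains that subset bounds represent without loss.

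\subsection{Orderings}

An \emph{ordering} compares multisets by a key $r:\Omega\to\R$. We allow ties, so bounds on cardinality or on variety are special cases. Length-lex (LL) compares cardinalities and then compares occurrence vectors lexicographically. Variety-lex (VL) uses variety in place of cardinality. Length-variety-lex (LVL) and variety-length-lex (VLL) compare both statistics, in the order of their names, before the lexicographic comparison.

\subsection{Two Topological Results}

We use the following published results. The \emph{support} of a point in a simplex is the set of indices of its nonzero barycentric coordinates.

\begin{fact}[van Kampen--Flores; Matou\v{s}ek 2003, Theorem 5.1.1]\label{f:vkf}
Let $K$ be the set of points of a $(2k+2)$-dimensional simplex whose support has size at most $k+1$. For every continuous $f:K\to\R^{2k}$, there are $t,t'\in K$ with disjoint supports and $f(t)=f(t')$.
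\end{fact}

\begin{fact}[Gromov 2003; Klartag 2017, Theorem 1.1]\label{f:waist}
Let $\gamma_n$ be the standard Gaussian measure on $\R^n$, and let $1\le s\le n$. Every continuous $f:\R^n\to\R^s$ has a fibre $L=f^{-1}(y)$ such that, for all $\rho>0$,
\[
\gamma_n\{g:\dist(g,L)\le\rho\}\ \ge\ \gamma_s\{g:\|g\|_2\le\rho\}.
\]
\end{fact}

Distances are Euclidean, logarithms are natural unless a base is shown, and $\KL$ denotes relative entropy.

\section{Linked Orderings}

A linked representation stores one interval in each of $k$ orderings, and admits the multisets that lie in all $k$ intervals.

\begin{definition}
Given orderings $r_1,\dots,r_k$, the \emph{closure} of a domain $D$ is
\[
\cl(D)=\Bigl\{y\in\Omega:\ \min_{x\in D}r_j(x)\le r_j(y)\le\max_{x\in D}r_j(x)\ \text{ for } j=1,\dots,k\Bigr\}.
\]
The representation of $D$ is \emph{exact} if $\cl(D)=D$.
\end{definition}

For example, take the universe $\brac{1,2,2,3,3}$ and the $1$-box $D=\{\brac{2},\brac{2,2}\}$. When LVL and VLL are linked, the closure also contains $\brac{1}$ and $\brac{3,3}$. Adding VL makes the representation exact.

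Closures grow with $D$, and breaking ties in an ordering can only shrink them. Linking can shrink them greatly. List the sets of even cardinality and then those of odd cardinality, and obtain a second ordering by reversing each of the two lists. Together, these orderings represent every $1$-box of sets exactly.

Law et al.\ call one ordering more compact than another if its closures are never larger and sometimes smaller. Such a comparison needs a restricted class of domains.

\begin{proposition}
The sum of $|\cl(D)|$ over all domains $D$ is the same for every single ordering without ties.
\end{proposition}

\begin{proof}
The order-preserving bijection between two such orderings permutes the domains and preserves the sizes of closures.
\end{proof}

Thus their statement that LVL is more compact than LL cannot hold over all domains. In the universe above, $\{\brac{3,3},\brac{2,3}\}$ is exact under LL but not under LVL. We compare representations on boxes.

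\begin{definition}
For a given universe, $\Phi(k,d)$ is the minimum, over all choices of $k$ orderings, of the largest density of the closure of a $d$-box.
\end{definition}

\subsection{Block Length-lex}

For $k\le n$, split the elements into $k$ consecutive blocks, each of size at least $\lfloor n/k\rfloor$. In the \emph{block length-lex} representation, ordering $j$ compares the restrictions of multisets to block $j$ by length-lex. Its bounds occupy $2n$ integers, whatever the value of $k$.

\begin{proposition}\label{p:block}
Under block length-lex, the closure of a $d$-box has density
\begin{enumerate}
\item[(i)] at most $2^{-(k-d)\lfloor n/k\rfloor}$ if $d<k$;
\item[(ii)] at most $(Cd/\sqrt{nk})^k$ if $d\ge k$ and the universe is $q$-uniform, where $C$ depends only on $q$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) At least $k-d$ blocks have no undecided element. All members of the closure agree on these blocks.

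(ii) Let block $j$ have $d_j$ undecided elements. In the closure, the cardinality of block $j$ takes at most $qd_j+1$ values. For a uniformly random multiset, the block cardinalities are independent. By the local limit theorem, each takes any given value with probability at most $C_0\sqrt{k/n}$, where $C_0$ depends only on $q$. Finally, $\prod_j(qd_j+1)\le(qd/k+1)^k\le((q+1)d/k)^k$.
\end{proof}

\section{Expressiveness}

We first ask how many orderings make every $d$-box exact. A family of permutations of $1,\dots,n$ is \emph{$s$-suitable} if, for every set of at most $s$ elements, each member precedes all the others in some permutation (Dushnik 1950). Let $N(n,s)$ be the least size of such a family. For fixed $s\ge3$, we have $N(n,s)=\Theta(\log\log n)$ (Spencer 1971).

\begin{proposition}\label{p:exact}
For $1\le d<n$, the least number of linked orderings that represent every $d$-box exactly lies between $N(n,d+1)/2$ and $N(n,d+1)$. For fixed $d\ge2$, it is $\Theta(\log\log n)$.
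\end{proposition}

\begin{proof}
Take one lexicographic ordering for each permutation in a suitable family. Suppose $y$ violates a $d$-box $B$ at element $i$. In some permutation, all elements before $i$ are decided in $B$. In that ordering, $y$ lies below all of $B$ or above all of $B$.

Conversely, suppose $k$ orderings are exact, and break their ties. Let $F$ have at most $d$ elements and let $i\notin F$. The subsets of $F$ form a $d$-box that excludes $\brac{i}$. So in some ordering, $\brac{i}$ precedes or follows all singletons from $F$. The $k$ orderings of the singletons and their reversals are therefore $(d+1)$-suitable.
\end{proof}

For large $n$, no fixed number of orderings is exact even on $2$-boxes. We next measure how much they lose.

\section{Compactness}

\subsection{The Threshold}

\begin{theorem}\label{t:main}
For every universe and every $1\le k\le n$,
\[
\Phi(k,k-1)\le 2^{-\lfloor n/k\rfloor}
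\qquad\text{and}\qquad
\Phi(k,k)\ge\Bigl(\frac{k}{30n}\Bigr)^{2k}.
\]
For any $k$ orderings, the lower bound also holds for the expected density of the closure of a random box, in which $k$ uniformly chosen elements are unrestricted and the others are fixed independently and uniformly.
\end{theorem}

For example, whichever two orderings of sets we link, some box of at most four sets has at least $2^n/(15n)^4$ sets in its closure. Three block orderings reduce this to at most $2^{n-\lfloor n/3\rfloor}$.

We prove a more general lemma. A \emph{$k$-cell} in a product of $m$ finite sets is a nonempty product $T_1\times\dots\times T_m$ with $\sum_p(|T_p|-1)\le k$.

\begin{lemma}\label{l:cell}
Let $Z=(Z_1,\dots,Z_m)$ have independent coordinates with finite ranges. Let $\varphi$ map the product of the ranges into $\Omega$, and let $\mu$ be the distribution of $\varphi(Z)$. For $1\le k\le m$ and any $k$ orderings, some $k$-cell $T$ satisfies
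\[
\mu\bigl(\cl(\varphi(T))\bigr)\ge\Bigl(\frac{k}{30m}\Bigr)^{2k}.
\]
\end{lemma}

The idea is to splice $2k+3$ random values together in all possible ways. Topology forces one splice into the closure of a cell built from entirely different random values. There are few candidates for this coincidence, so one of them must have substantial probability.

\begin{proof}
\emph{Step 1: splices.} Draw independent copies $Z^1,\dots,Z^{2k+3}$ of $Z$, and fix them until Step 4. Consider the simplex
\[
\{t:\ 0=t_0\le t_1\le\dots\le t_{2k+2}\le t_{2k+3}=m\}.
\]
The support of $t$ is $\{i:t_i>t_{i-1}\}$. Let $K$ be as in Fact~\ref{f:vkf}. For an integer point $t$, let the splice $z(t)$ take coordinate $p$ from $Z^i$ when $t_{i-1}<p\le t_i$, and put $x(t)=\varphi(z(t))$.

For $t\in K$ and $\theta\in[0,1)$, define the integer point $t^\theta$ by $t^\theta_i=\lfloor t_i+\theta\rfloor$. It lies in the simplex, and its support is contained in that of $t$. The coordinates of $t$ take at most $k$ distinct values strictly between $0$ and $m$. The rounding of each changes at most once as $\theta$ increases. Hence $t^\theta$ takes at most $k+1$ values. Choose one of them, $w(t)$, that is taken on a set of $\theta$ of measure at least $1/(k+1)$.

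\emph{Step 2: continuous bounds.} Let $a_j(t)$ and $b_j(t)$ be the minimum and the maximum of
\[
(k+1)\int_E r_j(x(t^\theta))\,d\theta
\]
over measurable sets $E\subseteq[0,1)$ of measure $1/(k+1)$. The integrand is bounded, and the set of $\theta$ with $t^\theta\ne s^\theta$ has measure at most $\sum_i|t_i-s_i|$. So $a_j$ and $b_j$ are continuous on $K$. They are averages of the integrand, and one admissible $E$ has $t^\theta=w(t)$ throughout. Therefore
\begin{equation}\label{e:sandwich}
\min_\theta r_j(x(t^\theta))\le a_j(t)\le r_j(x(w(t)))\le b_j(t)\le\max_\theta r_j(x(t^\theta)).
\end{equation}
Note that the same point $w(t)$ serves for every $j$.

Apply Fact~\ref{f:vkf} to $f=(a_1,b_1,\dots,a_k,b_k)$. We obtain $t,t'$ with disjoint supports and $f(t)=f(t')$. The inner inequalities of \eqref{e:sandwich} at $t'$ and the outer ones at $t$ give
\begin{equation}\label{e:hit}
x(w(t'))\in\cl\bigl(\{x(t^\theta):\theta\in[0,1)\}\bigr).
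\end{equation}

\emph{Step 3: a short list of candidates.} For an index set $I=\{i_0<\dots<i_k\}$ and a sequence $e$ of integers $1\le e_1\le\dots\le e_k\le m$, let $T(I,e)$ be the product of the sets
\[
T_p=\bigl\{Z^{i_h}_p:\ \#\{l:e_l<p\}\le h\le\#\{l:e_l\le p\}\bigr\}.
\]
This is a $k$-cell, and it depends only on the copies indexed by $I$.

Enlarge the supports of $t$ and $t'$ to disjoint sets $I$ and $I'$ of size $k+1$. For $l=1,\dots,k$, put $s_l=t_{i_{l-1}}$ and $e_l=\max(1,\lceil s_l\rceil)$. Coordinate $p$ of $z(t^\theta)$ comes from $Z^{i_h}$, where $h=\#\{l:\lfloor s_l+\theta\rfloor<p\}$. Since $\lfloor s_l+\theta\rfloor\in\{e_l-1,e_l\}$, every $z(t^\theta)$ lies in $T(I,e)$.

Call $(I,I',e,w)$ a \emph{candidate} if $I,I'$ are disjoint index sets of size $k+1$, the sequence $e$ is as above, and $w$ is an integer point with support in $I'$. By \eqref{e:hit}, some candidate satisfies
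\begin{equation}\label{e:event}
x(w)\in\cl(\varphi(T(I,e))).
\end{equation}
The list of candidates does not depend on the random copies. Its length is at most
\[
(2k+3)\binom{2k+2}{k+1}\binom{m+k}{k}^2\le 30^k\Bigl(\frac{5.44\,m}{k}\Bigr)^{2k}\le\Bigl(\frac{30m}{k}\Bigr)^{2k}.
\]
Here $(2k+3)\binom{2k+2}{k+1}$ equals $30$ at $k=1$ and grows by a factor below $5$ at each step, and we used $m+k\le2m$.

\emph{Step 4: independence.} Fix a candidate. The multiset $x(w)$ has distribution $\mu$, because the coordinates of $Z$ are independent. It is independent of $T(I,e)$, because $I$ and $I'$ are disjoint. So \eqref{e:event} has probability $\E\,\mu(\cl(\varphi(T(I,e))))$. Some candidate always satisfies \eqref{e:event}, and hence
\begin{equation}\label{e:sum}
\sum_{(I,I',e,w)}\E\,\mu\bigl(\cl(\varphi(T(I,e)))\bigr)\ge1.
\end{equation}
The average term is at least $(k/(30m))^{2k}$, which proves the lemma.
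\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The upper bound is Proposition~\ref{p:block}(i). For the lower bound, apply Lemma~\ref{l:cell} with $Z$ uniform on $\Omega$ and $\varphi$ the identity. Every $k$-cell lies in a $k$-box.

For the last statement, let $\psi(F)$ be the expected density of the closure when the elements of $F$ are unrestricted and the others are fixed uniformly. By \eqref{e:sum}, the average of $\psi(\{e_1,\dots,e_k\})$ over all $e$ is at least $(k/(30n))^{2k}$. This remains true after any permutation of the elements. Average over the permutations, and use that $\psi$ increases with $F$.
\end{proof}

\subsection{Fixed Cardinality and Variety}

LVL and VLL are designed for problems that restrict cardinality and variety. The obstacle remains when both are known exactly.

\begin{theorem}\label{t:fixed}
Let the universe be $q$-uniform and let $1\le v\le n$. Let $O$ and $m$ be either
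\begin{enumerate}
\item[(i)] the set of all relabellings of one multiset of variety $v$, with $m=v$; or
\item[(ii)] the set of all multisets of cardinality $\ell$ and variety $v$, where $v\le\ell\le v+q-1$, with $m=\ell$.
\end{enumerate}
For $1\le k\le m$ and any $k$ orderings, there is a domain $D\subseteq O$ of at most $2k$ multisets, contained in a $3k$-box, such that
\[
|\cl(D)\cap O|\ge\Bigl(\frac{k}{30m}\Bigr)^{2k}|O|.
\]
\end{theorem}

\begin{proof}
It suffices to generate the uniform distribution on $O$ from $m$ independent choices so that every $k$-cell maps into a $3k$-box. We then apply Lemma~\ref{l:cell}, and keep a least and a greatest member of $\varphi(T)$ in each ordering. This preserves the closure.

(i) Let the multiset use the elements $1,\dots,v$. Choose $Z_i$ uniformly from $\{i,\dots,n\}$ for $i\le v$, and relabel by the product of transpositions $(1\ Z_1)\cdots(v\ Z_v)$. This is the Fisher--Yates shuffle, so the result is uniform on $O$.

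Fix a point of a $k$-cell, with transpositions $\tau_i$, and put $P_i=\tau_1\cdots\tau_i$. For another point of the cell, with transpositions $\tau'_i$, telescoping gives
\[
\tau'_1\cdots\tau'_v=\sigma_1\cdots\sigma_vP_v,\qquad \sigma_i=P_{i-1}\tau'_i\tau_iP_{i-1}^{-1}.
\]
Each $\sigma_i$ depends only on $\tau_i'$, moves at most three elements, and is the identity if $\tau'_i=\tau_i$. The cell offers at most $k$ alternative transpositions in total. So at most $3k$ elements are ever affected.

(ii) Start with $v$ balls of colours $1,\dots,v$. For $i=v+1,\dots,\ell$, add a ball that copies the colour of a uniformly chosen earlier ball $Z_i$, its parent. In this P\'olya urn, every vector of positive colour counts with sum $\ell$ has the same probability, $(\ell-v)!\,(v-1)!/(\ell-1)!$. Relabelling the colours as in (i) gives the uniform distribution on $O$.

Suppose a cell offers $k_1$ alternative transpositions and $k_2$ alternative parents. Call a ball \emph{stable} if no link in its ancestry varies in the cell. Stable balls have fixed colours. Every other ball inherits its colour from a stable ball that is a possible parent in a varying link. There are at most $2k_2$ such parents, so at most $2k_2$ colour counts vary. In total, at most $3k_1+2k_2\le3k$ elements are affected.
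\end{proof}

The fraction in Theorem~\ref{t:fixed} does not depend on $n$. For example, for sets of a fixed size $v\ge k$, it remains a constant fraction of all $\binom nv$ sets as the universe grows. Part (i) also covers exact reasoning on any statistic that is invariant under relabelling.

\subsection{Many Undecided Elements}

Beyond the threshold, block length-lex is optimal up to the constant in the exponent.

\begin{theorem}\label{t:profile}
For every $q$, there are $c,C>0$ with the following property. If the universe is $q$-uniform and $1\le k\le d\le c\sqrt{nk}/\log(4k)$, then
\[
\delta^{10k}\le\Phi(k,d)\le(C\delta)^k\le\delta^{k/2},\qquad\text{where }\delta=\frac d{\sqrt{nk}}.
\]
In every universe, $\Phi(k,d)\ge1/2$ if $d\ge9\sqrt{nk\log(4k)}$.
\end{theorem}

We need two lemmas. The first runs Marton's coupling on many sets at once. For a product distribution $\mu=\mu_1\times\dots\times\mu_n$ on $\Omega$, put $v_i=1-\max_a\mu_i(a)$ and $V(\mu)=\sum_iv_i$.

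\begin{lemma}\label{l:couple}
Let $\mu$ be a product distribution, and let $A_1,\dots,A_s\subseteq\Omega$ satisfy $\sum_j\log(1/\mu(A_j))\le H$. Some box with at most $4\sqrt{V(\mu)H}+2H$ undecided elements meets every $A_j$.
\end{lemma}

\begin{proof}
Generate $X^j$ with distribution $\mu(\cdot\mid A_j)$, for all $j$ together, one coordinate at a time. At coordinate $i$, let $p_j$ be the conditional distribution of $X^j_i$ given the earlier coordinates of $X^j$. Couple the draws so that they all agree with probability $\sum_a\min_jp_j(a)$. The probability of disagreement is then at most
\[
\sum_a\max_j|p_j(a)-\mu_i(a)|.
\]
Put $\kappa_i=\sum_j\KL(p_j\|\mu_i)$ and $h(a)=\max_j|\sqrt{p_j(a)}-\sqrt{\mu_i(a)}|$. Relative entropy dominates the squared Hellinger distance, so $\sum_ah(a)^2\le\kappa_i$. Let $a_0$ be a most likely value under $\mu_i$. By Cauchy--Schwarz,
\[
\sum_{a\ne a_0}\max_j|p_j(a)-\mu_i(a)|\le\sum_{a\ne a_0}\bigl(2\sqrt{\mu_i(a)}\,h(a)+h(a)^2\bigr)\le2\sqrt{v_i\kappa_i}+\kappa_i.
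\]
The term for $a_0$ is at most the sum of the other terms, since probabilities add up to one. Disagreement therefore has conditional probability at most $4\sqrt{v_i\kappa_i}+2\kappa_i$.

The chain rule gives $\E\sum_i\kappa_i=\sum_j\log(1/\mu(A_j))\le H$. By Cauchy--Schwarz again, the expected number of coordinates with a disagreement is at most $4\sqrt{V(\mu)H}+2H$. Take an outcome with at most this many, and the smallest box containing $X^1,\dots,X^s$.
\end{proof}

The second lemma writes the uniform distribution as a mixture of product distributions that typically have small $V$. The waist inequality finds many of them that give substantial weight to the same intervals.

\begin{lemma}\label{l:waist}
Let the universe be $q$-uniform, let $2k\le n$ and $0<\varepsilon\le1$, and put
\[
H=2k\log(4k),\qquad V=4q\varepsilon n+2k+2k\log(2/\varepsilon).
\]
If $d\ge4\sqrt{VH}+2H$, then $\Phi(k,d)\ge(\varepsilon/7)^{2k}$.
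\end{lemma}

\begin{proof}
Break ties, and let each key $r_j$ be the rank, from $1$ to $|\Omega|$.

\emph{Step 1: a mixture.} Let $G$ and $\xi$ be independent standard Gaussian vectors in $\R^n$. Choose a set $\Lambda$ of $q$ thresholds that cut $\R$ into intervals that are equally likely for $G_1+\varepsilon\xi_1$. Let $Q:\R\to\{0,\dots,q\}$ give the number of the interval. For $g\in\R^n$, let $\mu_g$ be the distribution of $(Q(g_i+\varepsilon\xi_i))_{i\le n}$. It is a product distribution with full support, continuous in $g$, and $\E\,\mu_G$ is uniform. Applying $Q$ cannot increase relative entropy, so
\begin{equation}\label{e:kl}
\KL(\mu_{g'}\|\mu_g)\le\|g-g'\|_2^2/(2\varepsilon^2).
\end{equation}

\emph{Step 2: common intervals.} Let $X$ have distribution $\mu_g$, and let $Y$ be independent and uniform on $[0,1]$. The distribution function of $r_j(X)-Y$ is continuous and strictly increasing on $[0,|\Omega|]$. Its quantiles at levels $1/(4k)$ and $1-1/(4k)$ are therefore continuous in $g$. Apply Fact~\ref{f:waist} to these $2k$ functions. We obtain a fibre $L$ on which the quantiles have constant values $a_j<b_j$. Put
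\[
S=\{x:\lceil a_j\rceil\le r_j(x)\le\lceil b_j\rceil\text{ for all }j\}.
\]
For $g'\in L$, each of the $2k$ inequalities fails with $\mu_{g'}$-probability at most $1/(4k)$. Hence $\mu_{g'}(S)\ge1/2$. Moreover, each of the $2k$ sets
\begin{equation}\label{e:tails}
\{x:r_j(x)\le\lceil a_j\rceil\},\qquad\{x:r_j(x)\ge\lceil b_j\rceil\}
\end{equation}
has $\mu_{g'}$-probability at least $1/(4k)$. The closure of any box that meets all these sets contains $S$.

\emph{Step 3: $S$ is large.} Let $L^+$ consist of the points within distance $\varepsilon\sqrt k$ of $L$. We bound the Gaussian measure of a ball by its volume times its least density. Fact~\ref{f:waist} then gives
\[
\gamma_n(L^+)\ge\frac{\exp(-k/2)}{(2\pi)^k}\cdot\frac{\pi^k\varepsilon^{2k}k^k}{k!}\ge(\varepsilon/2)^{2k}=:\beta.
\]
For $g\in L^+$, choose $g'\in L$ within distance $\varepsilon\sqrt k$. By \eqref{e:kl}, and by observing only whether the outcome lies in $S$,
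\[
k/2\ge\KL(\mu_{g'}\|\mu_g)\ge\tfrac12\log(1/\mu_g(S))-\log2.
\]
Thus $\mu_g(S)\ge\exp(-k)/4$. The density of $S$ is $\E\,\mu_G(S)\ge\beta\exp(-k)/4\ge(\varepsilon/7)^{2k}$.

\emph{Step 4: a small box.} Define
\[
W(g)=\sum_{i=1}^n\Pr\bigl[\dist(g_i,\Lambda)\le\varepsilon(1+|\xi_i|)\bigr].
\]
The terms of $W(G)$ are independent and lie in $[0,1]$. Each has mean at most $2q\varepsilon\,\E(1+|\xi_1|)/\sqrt{2\pi}\le2q\varepsilon$. Since $\exp(y)\le1+2y$ on $[0,1]$, we have $\E\exp(W(G))\le\exp(4q\varepsilon n)$. By Markov's inequality, some $g\in L^+$ has $W(g)\le4q\varepsilon n+\log(2/\beta)$.

Choose $g'\in L$ within distance $\varepsilon\sqrt k$ of this $g$. At most $k$ coordinates of $g$ and $g'$ differ by more than $\varepsilon$. At any other coordinate, $Q(g'_i+\varepsilon\xi_i)\ne Q(g'_i)$ implies $\dist(g_i,\Lambda)\le\varepsilon(1+|\xi_i|)$. Hence $V(\mu_{g'})\le k+W(g)\le V$. Lemma~\ref{l:couple}, applied to $\mu_{g'}$ and the sets \eqref{e:tails}, gives a $d$-box whose closure contains $S$.
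\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:profile}]
We take $c$ sufficiently small in terms of $q$. Since $\sqrt{k/n}\le\delta\le c$, we have $2k\le n$. The upper bounds follow from Proposition~\ref{p:block}(ii), with $c\le C^{-2}$.

If $d<k/\delta$, then $k/n>\delta^4$. Theorem~\ref{t:main} gives
\[
\Phi(k,d)\ge\Phi(k,k)\ge(\delta^4/30)^{2k}\ge\delta^{10k}.
\]

If $d\ge k/\delta$, use Lemma~\ref{l:waist} with $\varepsilon=\delta^4$. Since $\log(4k)\le c/\delta$, we have $H\le2ck/\delta\le2cd$. For small $c$, we also have $V\le4q\delta^4n+k/\delta$. Using $d^2=\delta^2nk$,
\[
VH\le8cq\delta^3nk+2ck^2/\delta^2\le(8q+2)c\,d^2.
\]
So $4\sqrt{VH}+2H\le d$ for small $c$, and $\Phi(k,d)\ge(\delta^4/7)^{2k}\ge\delta^{10k}$.

For the last statement, put $H=2k\log(4k)$. If $H>n$, then $d\ge n$ and $\Omega$ itself is a $d$-box. Otherwise, break ties and take the first and the last $\lceil|\Omega|/(4k)\rceil$ multisets of each ordering. By Lemma~\ref{l:couple} for the uniform distribution, a box with at most $6\sqrt{nH}\le d$ undecided elements meets all these sets. Each of its $2k$ bounds excludes at most a $1/(4k)$ fraction of $\Omega$.
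\end{proof}

\section{Bounds Consistency}

A constraint is \emph{bounds consistent} (BC) if every endpoint of every interval is the key of a value in some support. A support is a satisfying tuple whose values lie within all their intervals. Integer variables have their usual ordering. Enforcing BC shrinks the intervals to the largest ones for which every constraint is BC.

The threshold limits what one constraint can communicate to another.

\begin{corollary}
For $k<n$ and any $k$ orderings, there is a $k$-box $B$ with the following property. Consider the constraint $X\in B$ and the $n$ separate constraints $Y_i=X_i$, where $X$ starts with domain $\Omega$ and $Y_i$ with domain $\{0,\dots,u_i\}$. Enforcing BC fixes at most $2k\log_2(30n/k)$ of the $Y_i$. Subset bounds fix at least $n-k$, and block length-lex with $k+1$ blocks fixes at least $\lfloor n/(k+1)\rfloor$.
\end{corollary}

\begin{proof}
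Take $B$ from Theorem~\ref{t:main}. Give $X$ the intervals spanned by $B$. Let $Y_i$ range from the least to the greatest value of $x_i$ on $\cl(B)$. Every constraint is then BC, so these intervals survive propagation. If $s$ of the $Y_i$ are fixed, then $\cl(B)$ has density at most $2^{-s}$, which gives the first bound. Subset bounds record $B$ exactly. With $k+1$ blocks, some block has no undecided element and is fixed completely.
\end{proof}

The block representation can be propagated with the usual layered graph technique (Pesant 2004).

\begin{proposition}
Consider a constraint on a fixed number of multiset variables. Suppose it is given by a table of allowed occurrence tuples for each element, together with bounds on cardinalities and varieties. Under block length-lex, BC can be enforced in time polynomial in $n$ and $\max_iu_i$, with an exponent independent of $k$.
\end{proposition}

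\begin{proof}
Scan the elements in order. For each variable, record its cardinality and variety so far, its cardinality in the current block, and its lexicographic comparison with the two bounds of that block. Test the interval at the end of each block, and the totals at the end of the scan. There are polynomially many states, and the accepted paths are exactly the supports. To find a new bound, first find the extreme block cardinality on an accepted path. Then fix the occurrences in the block one at a time, using a reachability test for each choice.
\end{proof}

This covers the constraints $X\cap Y=Z$ and $X\uplus Y=Z$ used by Law et al.

\section{Conclusion}

We have shown what linking can achieve on domains with a fixed number $d\ge2$ of undecided elements. With at most $d$ orderings, some closure contains an inverse polynomial fraction of all multisets. With $d+1$ orderings, the fraction can be exponentially small. Exactness takes $\Theta(\log\log n)$ orderings. In the range of Theorem~\ref{t:profile}, no choice of orderings improves on block length-lex by more than a constant factor in the exponent.

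The lower bounds concern representations made only of orderings, and they give a reason to keep subset bounds alongside them. We have not evaluated block length-lex experimentally. The exact exponent also remains open. For sets and fixed $k\ge2$, our bounds place $\Phi(k,k)$ between constant multiples of $n^{-2k}$ and $n^{-k/2}$.

\section{References}
\begin{description}
\item Dushnik, B. 1950. Concerning a certain set of arrangements. \emph{Proc. Amer. Math. Soc.} 1:788--796.
\item Gervet, C. 1997. Interval propagation to reason about sets: Definition and implementation of a practical language. \emph{Constraints} 1(3):191--244.
\item Gervet, C., and Van Hentenryck, P. 2006. Length-lex ordering for set CSPs. In \emph{Proc. AAAI}.
\item Gromov, M. 2003. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13:178--215.
\item Gromov, M. 2010. Singularities, expanders and topology of maps. Part 2. \emph{Geom. Funct. Anal.} 20:416--526.
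\item Harper, L.~H. 1966. Optimal numberings and isoperimetric problems on graphs. \emph{J. Combin. Theory} 1:385--393.
\item Karasev, R. 2013. An analogue of Gromov's waist theorem for coloring the cube. \emph{Discrete Comput. Geom.} 49. arXiv:1109.1078.
\item Klartag, B. 2017. Convex geometry and waist inequalities. \emph{Geom. Funct. Anal.} 27. arXiv:1608.04121.
\item Law, Y.~C.; Lee, J.~H.~M.; Woo, M.~H.~C.; and Walsh, T. 2011. A comparison of lex bounds for multiset variables in constraint programming. In \emph{Proc. AAAI}. arXiv:1106.5890.
\item Marton, K. 1986. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32:445--446.
\item Matdinov, M. 2013. Size of components of a cube coloring. \emph{Discrete Comput. Geom.} 50. arXiv:1111.3911.
\item Matou\v{s}ek, J. 2003. \emph{Using the Borsuk--Ulam Theorem}. Springer.
\item Ossona de Mendez, P. 2002. Realization of posets. \emph{J. Graph Algorithms Appl.} 6:149--153.
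\item Pesant, G. 2004. A regular language membership constraint for finite sequences of variables. In \emph{Proc. CP}.
\item Sadler, A., and Gervet, C. 2004. Hybrid set domains to strengthen constraint propagation and reduce symmetries. In \emph{Proc. CP}.
\item Spencer, J. 1971. Minimal scrambling sets of simple orders. \emph{Acta Math. Acad. Sci. Hungar.} 22:349--353.
\item Walsh, T. 2003. Consistency and propagation with multiset constraints: A formal viewpoint. In \emph{Proc. CP}.
\end{description}

\end{document}
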